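# Temporal Difference Learning of Density Ratios under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The ratio between the state distributions of a target policy and a behavior policy turns off-policy data into on-policy estimates. It can be learned by a temporal difference (TD) method known as COP-TD. With linear function approximation, however, existing guarantees for COP-TD and its gradient-based successors require more than the ability of the features to represent the ratio. We show that this ability is enough once the TD error is divided by the predicted ratio. The resulting algorithm converges almost surely along a single trajectory, with or without discounting. It uses no projection and no auxiliary weights, and its features may be linearly dependent. Every other smooth weighting by the prediction, including that of COP-TD, is unstable on some realizable two-state problem. A multiplicative form of the same update learns the discounted ratio from any finite class $\mathcal C$ that contains it and is bounded by $C$. It reaches $L^1$ error $\varepsilon$ with $O\big(C\log|\mathcal C|/((1-\gamma)\varepsilon^2)\big)$ independent transitions, which we prove is minimax optimal.

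## 1 Introduction

Off-policy evaluation estimates the performance of a target policy from data collected by another policy. Products of importance weights solve this problem with a variance that can be exponential in the horizon. The products can be avoided by learning the ratio between the two state distributions and reweighting each transition once (Hallak and Mannor, 2017; Liu et al., 2018). In a large state space the ratio must be approximated. The natural assumption is then *realizability*, meaning that the approximator can represent the true ratio.

Known guarantees for incremental ratio learning ask for more. The contraction bound for discounted COP-TD needs the discount factor to be small relative to the mismatch between the policies (Gelada and Bellemare, 2019). GradientDICE needs a certain matrix to be nonsingular, or a ridge penalty that moves its limit (S. Zhang et al., 2020). Such conditions are unsatisfactory for three reasons. First, they depend on the unknown transition kernel. Second, adding a feature preserves realizability but can destroy nonsingularity. Third, they are not artifacts of the analysis. As we show below, linear COP-TD can be unstable on a realizable problem with two states, and its fixed-point equation can have spurious solutions with four.

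For value functions, realizability alone is provably insufficient (Wang et al., 2021; Foster et al., 2022). For ratios, a batch method based on a class of log-ratios was recently shown to succeed under realizability (van der Laan and Kallus, 2026). This leaves two questions. Is realizability enough for an incremental method with a linear model? And how many samples are needed when realizability is all we know? This work answers both. Its contributions are

1. a reweighted TD update whose fixed points all represent the true ratio, up to scale in the undiscounted case (Theorem 3.3);
2. a proof that this weighting is the only smooth one that is stable on all realizable problems (Theorems 4.2 and 4.3);
3. almost sure convergence along one trajectory for every $\gamma\in[0,1]$, and for $\gamma<1$ a rate that involves no eigenvalue of any feature matrix (Theorem 5.2 and Corollary 5.4);
4. upper and lower bounds on the sample complexity that match up to a constant for finite classes, and up to a logarithm for linear classes (Theorems 6.3 and 6.4).

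## 2 Background

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. For a measure $m$, a kernel $P$, and a function $f$, we write $m(f)=\int f\,dm$, and $mP$ and $Pf$ have their usual meanings. The measure with density $c$ with respect to $\mu$ is $c\mu$. The total variation norm is $\|\cdot\|_1$, so that $\|c\mu-c'\mu\|_1=\mu(|c-c'|)$. For nonnegative numbers and functions, define

$$
\mathrm{kl}(a,b)=a\log\frac ab-a+b,\qquad \mathrm{KL}(c\,\|\,c')=\mu\big(\mathrm{kl}(c,c')\big),
$$

with $\mathrm{kl}(0,b)=b$. This divergence is nonnegative and convex in $c'$. It controls the $L^1$ error by Lemma A.2.

We consider a Markov decision process with a measurable state space and finitely many actions. A behavior policy $\pi_b$ generates a trajectory $S_0,A_0,S_1,\dots$ from an arbitrary initial state. Its state kernel $P_b$ has a stationary distribution $\mu$, and "a.e." refers to $\mu$. A target policy $\pi$ has state kernel $P$. Given $\gamma\in[0,1]$ and a restart distribution $p_0$, the target distribution $d$ is a probability measure satisfying

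$$
d=(1-\gamma)p_0+\gamma\,dP. \tag{1}
$$

For $\gamma<1$ it is the normalized discounted occupancy. For $\gamma=1$ it is a stationary distribution of $P$. The goal is to learn the density $c_*$ of $d$ with respect to $\mu$. Until Section 6 we take $p_0=\mu$, as in Gelada and Bellemare (2019).

Let $x(s)\in\mathbb R^n$ be a measurable feature map and let $\rho(s,a)=\pi(a|s)/\pi_b(a|s)$.

**Assumption 2.1.** We have $\pi(a|s)\le\rho_{\max}\,\pi_b(a|s)$ and $\|x(s)\|\le1$ for all $s,a$.

**Assumption 2.2 (Realizability).** There is $w_*\in\mathbb R^n$ such that $d=c_*\mu$ with $c_*=x^\top w_*$.

**Assumption 2.3.** If $\gamma=1$, then $c_*$ is a.e. bounded away from zero and $d$ is ergodic. That is, if $f$ is bounded and $f(S)=f(S')$ almost surely for $S\sim d$, $S'\sim P(S,\cdot)$, then $f$ is constant $d$-almost everywhere.

Assumption 2.3 holds when the state space is finite and both chains are irreducible. For $\gamma<1$ it is vacuous, and (1) gives $c_*\ge1-\gamma$ a.e.

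Let $Y=(S,A,S')$ be a behavior transition with $S\sim\mu$. Then $S'\sim\mu$, and for bounded $f$,

$$
\mathbb E[\rho(S,A)f(S,S')]=\iint f(s,s')\,P(s,ds')\,\mu(ds). \tag{2}
$$

In particular $\mu P\le\rho_{\max}\mu$, so $\mu$-null sets are also $\mu P$-null.

With $\rho_t=\rho(S_t,A_t)$, linear COP-TD without projection is

$$
w_{t+1}=w_t+\alpha_t\big(1-\gamma+\gamma\rho_t\,x(S_t)^\top w_t-x(S_{t+1})^\top w_t\big)\,x(S_{t+1}). \tag{COP-TD}
$$

We divide its TD error by the prediction at the next state. To keep the denominator positive, we use the floor $\ell=(1-\gamma)/2$ if $\gamma<1$, and $\ell=1$ if $\gamma=1$. For $y=(s,a,s')$, define

$$
c_w(s)=\max\{x(s)^\top w,\ell\},\qquad
\delta(w,y)=1-\gamma+\gamma\rho(s,a)c_w(s)-x(s')^\top w .
$$

With $Y_t=(S_t,A_t,S_{t+1})$, the algorithm is

$$
w_{t+1}=w_t+\alpha_tH(w_t,Y_t),\qquad H(w,y)=\frac{\delta(w,y)}{c_w(s')}\,x(s'). \tag{Relative COP-TD}
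$$

Each step costs $O(n)$, and the floor requires no knowledge of the problem. The mean update is $h(w)=\mathbb E[H(w,Y)]$. Assumptions 2.1–2.3 are in force throughout Sections 3–5.

## 3 Fixed Points

Realizability makes $w_*$ a fixed point of the mean update of both algorithms. Three questions remain.

- (Q1) Does every fixed point represent the true ratio?
- (Q2) Is the division by the prediction needed for stability?
- (Q3) Do the stochastic iterates converge to a fixed point?

For COP-TD, the answer to (Q1) is negative.

**Example 3.1.** Let $\gamma=7/8$. The states are $(i,\sigma)\in\{1,2\}\times\{\pm1\}$, and an action selects the next state. The behavior policy draws $i$ with probabilities $(2/3,1/3)$ and draws $\sigma$ uniformly and independently. The target policy keeps $\sigma$ and draws $i$ with probabilities $(2/7,5/7)$. By (1), $c_*(1,\sigma)=1/2$ and $c_*(2,\sigma)=2$.

Let $f(i,\sigma)=\sigma i$ and $x=(c_*,f)^\top/3$. At the prediction $c_*+\theta f$, the mean COP-TD update equals $\theta[\gamma\mu(fPx)-\mu(fx)]$. Its first coordinate vanishes by symmetry in $\sigma$. Its second vanishes because

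$$
\gamma\mu(fPf)=\tfrac78\cdot\tfrac43\cdot\tfrac{12}7=2=\mu(f^2).
$$

Thus every $c_*+\theta f$ solves the fixed-point equation. All these functions integrate to one, and they are positive for small $|\theta|$. Minimizing the residual of this equation, even under normalization and positivity constraints, cannot single out $c_*$.

For Relative COP-TD, define

$$
\begin{aligned}
\mathcal W_*&=\{w: x^\top w=\kappa c_*\ge\ell\text{ a.e. for some }\kappa>0\},\\
\mathcal U&=\{u: x^\top u=\kappa c_*\ge2\ell\text{ a.e. for some }\kappa\ge1\},
\end{aligned}
$$

where only $\kappa=1$ is allowed if $\gamma<1$. For $\gamma<1$ the two sets coincide and contain $w_*$. For $\gamma=1$, all large multiples of $w_*$, or of any element of $\mathcal W_*$, belong to $\mathcal U$. In both cases, $\mathcal U$ is nonempty and its affine hull contains $\mathcal W_*$.

Let $\psi(v)=v-1-\log v$, which is nonnegative and vanishes only at $v=1$. Writing $v=c_w/c_*$, define

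$$
\begin{aligned}
\mathcal E(w)&=(1-\gamma)\,d\big(\psi(v)\big)+(1-\gamma)\,\mu\big(\psi(1/v)\big)+\gamma\,\mathbb E_{S\sim d,\,S'\sim P(S,\cdot)}\,\psi\!\left(\frac{v(S)}{v(S')}\right),\\
D(w)&=\mathcal E(w)+\mu\big((\ell-x^\top w)_+^2\big).
\end{aligned}
$$

The function $v$ is a.e. bounded and bounded away from zero, locally uniformly in $w$. Hence $D$ is finite and continuous. Since $c_*\psi(v)=\mathrm{kl}(c_*,c_w)$,

$$
D(w)\ge(1-\gamma)\,\mathrm{KL}(c_*\|c_w). \tag{3}
$$

The next lemma is the basis of the analysis. It says that the mean update never points away from any element of $\mathcal U$.

**Lemma 3.2.** For all $w\in\mathbb R^n$ and $u\in\mathcal U$, we have $\langle w-u,h(w)\rangle\le-D(w)$.

The proof is in Appendix B. After the division, pairing the update with $w-w_*$ tests the TD error against $1-c_*/c_w$. This test function depends only on the relative error, so the expectation can be rewritten under the target distribution $d$, where (1) applies.

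**Theorem 3.3.** For every $w$, we have $h(w)=0\iff D(w)=0\iff w\in\mathcal W_*$.

*Proof.* If $h(w)=0$, then $D(w)=0$ by Lemma 3.2.

Suppose $D(w)=0$. Then $x^\top w=c_w$ a.e. If $\gamma<1$, (3) gives $c_w=c_*$ a.e. If $\gamma=1$, then $v(S)=v(S')$ almost surely under the stationary target chain, so $v$ is a.e. constant by Assumption 2.3. In both cases $w\in\mathcal W_*$.

Finally, let $w\in\mathcal W_*$ and $f=x/c_w$. By (2) and (1), $h(w)=(1-\gamma)\mu(f)+\gamma\kappa\,dP(f)-\kappa\,d(f)=0$. ∎

This settles (Q1). The free scale at $\gamma=1$ is harmless, since it cancels in weighted averages (Corollary 5.3).

## 4 ODE Solutions

We next study the mean ODE $\dot w=h(w)$ and compare it with the ODEs of other weightings.

### 4.1 Convergence to a Point

The set $\mathcal W_*$ is a continuum when $\gamma=1$ or the features are dependent. As in the analysis of linear TD by Wang and Zhang (2026), we obtain stability from the squared distance to an arbitrarily chosen fixed point. To obtain a single limit, we use several such distances together, following Opial (1967). Fix $u_0,\dots,u_m\in\mathcal U$ with the same affine hull as $\mathcal U$.

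**Lemma 4.1.** Let $(w_t)$ be indexed by discrete or continuous time. If $\|w_t-u_j\|$ has a finite limit for each $j$, and $\liminf_{t\to\infty}D(w_t)=0$, then $w_t$ converges to a point of $\mathcal W_*$.

The proof is in Appendix C.

**Theorem 4.2.** Every solution of $\dot w=h(w)$ exists for all $t\ge0$ and converges to a point of $\mathcal W_*$.

*Proof.* The field $h$ is locally Lipschitz. Lemma 3.2 gives $\frac{\mathrm d}{\mathrm dt}\|w(t)-u_j\|^2\le-2D(w(t))$. Therefore the solution is bounded and global, each distance converges, and $\int_0^\infty D(w(t))\,\mathrm dt<\infty$. Lemma 4.1 applies. ∎

### 4.2 Necessity of the Weighting

For a continuously differentiable $\omega:(0,\infty)\to(0,\infty)$, consider

$$
h_\omega(w)=\mathbb E\big[\omega(c_w(S'))\,\delta(w,Y)\,x(S')\big].
$$

Where the floor is inactive, this is the semi-gradient update for the Bregman loss whose generator has second derivative $\omega$. COP-TD corresponds to $\omega(c)=1$, and Relative COP-TD to $\omega(c)=1/c$.

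**Theorem 4.3.** Suppose $c\,\omega(c)$ is not constant. Then there is a two-state problem with $\gamma<1$ and linearly independent features, satisfying Assumptions 2.1–2.3, in which every eigenvalue of the Jacobian of $h_\omega$ at $w_*$ has positive real part.

*Proof.* By continuity, there are $a<1<b$ with $a\omega(a)\ne b\omega(b)$. Choose a positive probability vector $\mu$ with $a\mu_1+b\mu_2=1$, and set $c_*=(a,b)$ and $d=(a\mu_1,b\mu_2)$. For $\gamma\in(1-a,1]$, the vector $p=(d-(1-\gamma)\mu)/\gamma$ is a positive probability vector. Let an action select the next state. The behavior policy draws it from $\mu$, and the target policy from $p$. Then (1) holds.

Let $X$ be a feature matrix with $Xw_*=c_*$, and let $\gamma<1$. The floor is inactive near $w_*$. Also $\mathbb E[\delta(w_*,Y)\mid S']=0$, so the derivative of $\omega$ does not enter the Jacobian. The Jacobian is therefore $-X^\top Q_\gamma X$, where

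$$
Q_\gamma=\operatorname{diag}(\omega(a),\omega(b))\,(I-\gamma p\mathbf 1^\top)\operatorname{diag}(\mu).
$$

For $z=(af_1,bf_2)^\top$, direct expansion at $\gamma=1$ gives

$$
z^\top Q_1z=d_1d_2\,(f_1-f_2)\big(a\omega(a)f_1-b\omega(b)f_2\big).
$$

The two linear forms in $(f_1,f_2)$ are independent, so we can make their product negative. Then $f_1\neq f_2$, and $z$ is not parallel to $c_*$. Fix $\gamma<1$ close enough to one that $z^\top Q_\gamma z<0$.

Let $X$ have columns $z$ and $\epsilon c_*$. For small $\epsilon>0$, the Jacobian has trace $-z^\top Q_\gamma z-\epsilon^2c_*^\top Q_\gamma c_*>0$. Its determinant is

$$
\det(X)^2\,\omega(a)\omega(b)(1-\gamma)\mu_1\mu_2>0.
$$

Both eigenvalues thus have positive real part. Rescaling $X$ to ensure $\|x\|\le1$ preserves this property. ∎

This settles (Q2). The mean ODE of (COP-TD) is affine, so in the problem constructed for $\omega=1$, all its solutions other than $w_*$ are unbounded.

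## 5 Convergence of Relative COP-TD

To answer (Q3), we add standard conditions on the learning rates and on the behavior chain.

**Assumption 5.1.** The learning rates are deterministic, positive, and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Assumption 5.2 (Poisson equation).** There is a bounded linear operator $\Gamma$ on the bounded measurable functions, with the supremum norm, such that $\Gamma f-P_b\Gamma f=f-\mu(f)$.

For a finite irreducible chain, one can take $\Gamma=(I-P_b+\mathbf 1\mu^\top)^{-1}$. For a uniformly ergodic chain, one can take $\Gamma f=\sum_{k\ge0}(P_b^kf-\mu(f))$.

The update $H$ need not be globally Lipschitz in $w$, so the usual stability theorems do not apply directly. However, the scalar $\langle w-u,H(w,y)\rangle$ is a product of two globally Lipschitz functions. We therefore apply the Poisson equation technique (Benveniste et al., 1990) to this scalar. Let $\mathcal F_t=\sigma(S_0,A_0,\dots,S_t)$.

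**Lemma 5.1.** Let Assumption 5.2 hold, and let the learning rates be positive and nonincreasing. Fix $u\in\mathcal U$ and $M\ge\max\{\rho_{\max},1/\ell,\|u\|,\|\Gamma\|\}$, and put $U_t=1+\|w_t-u\|^2$. There is an adapted process $V_t$ with $|V_t-U_t|\le12M^4\alpha_tU_t$ such that, whenever $\alpha_t\le1/(24M^4)$,

$$
\mathbb E[V_{t+1}\mid\mathcal F_t]\le\big(1+204M^9\alpha_t^2+24M^4(\alpha_t-\alpha_{t+1})\big)V_t-2\alpha_tD(w_t).
$$

The proof is in Appendix D.1.

**Theorem 5.2.** Let Assumptions 2.1–2.3, 5.1, and 5.2 hold. For every $w_0$, the iterates of Relative COP-TD converge almost surely to a possibly random point $w_\infty\in\mathcal W_*$. In particular, $x^\top w_\infty=c_*$ a.e. if $\gamma<1$, and $x^\top w_\infty$ is a.e. a positive multiple of $c_*$ if $\gamma=1$.

*Proof.* Apply Lemma 5.1 with $u=u_j$. After a deterministic time, $\alpha_t\le1/(24M^4)$ and hence $V_t\ge U_t/2>0$. Both $\alpha_t^2$ and $\alpha_t-\alpha_{t+1}$ are summable. By Theorem A.1, almost surely $V_t$ converges and $\sum_t\alpha_tD(w_t)<\infty$.

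It follows that $U_t$ is bounded and $V_t-U_t\to0$, so $\|w_t-u_j\|$ converges. This holds simultaneously for $j=0,\dots,m$. Since $\sum_t\alpha_t=\infty$, we also have $\liminf_tD(w_t)=0$. Lemma 4.1 concludes the proof. ∎

The learned weights correct the distribution of the same trajectory that trains them.

**Corollary 5.3.** Under the assumptions of Theorem 5.2, for every bounded measurable $f$, almost surely

$$
\frac{\sum_{t<T}c_{w_t}(S_t)\,\rho_t\,f(Y_t)}{\sum_{t<T}c_{w_t}(S_t)}\longrightarrow\mathbb E_{S\sim d,\,A\sim\pi(\cdot|S)}\big[f(S,A,S')\big].
$$

The proof is in Appendix D.2. When $\gamma=1$ and $f$ is the reward, the limit is the average reward of the target policy. Lemma 5.1 also yields a rate.

**Corollary 5.4.** Let $\gamma<1$, let Assumption 5.2 hold, and let $M$ be as in Lemma 5.1 for $u=w_*$. Run $T$ steps from $w_0=0$ with $\alpha_t=1/(24M^5\sqrt T)$. Then $\bar c=\frac1T\sum_{t<T}c_{w_t}$ satisfies

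$$
\mathbb E\,\mathrm{KL}(c_*\|\bar c)\le\frac{52M^7}{(1-\gamma)\sqrt T}.
$$

The proof is in Appendix D.3. We have not optimized the power of $M$. The features enter the bound only through $\|w_*\|$.

## 6 Optimal Sample Complexity

We now consider independent data, for which we can determine the optimal rate. Assumptions 2.1–2.3 are dropped. Let $\gamma<1$, and let $\mu$ and $p_0$ be arbitrary distributions. The learner observes i.i.d. tuples $(S_t,R_t,S_t',S_t^0)$ for $0\le t<T$, where

$$
S_t\sim\mu,\qquad S_t'\sim P(S_t,\cdot),\qquad S_t^0\sim p_0,
$$

and $R_t\in[0,1]$ has conditional mean $r(S_t)$. The normalized value of the target policy is $J=d(r)$. A state here may be a state–action pair. The learner then draws the next action from $\pi$ and does not need to know the behavior policy.

Let $\mathcal C$ be a class of measurable functions with values in $[0,C]$, where $C\ge1$. We treat two cases and set

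$$
\Lambda=\begin{cases}\log|\mathcal C|&\text{if }\mathcal C\text{ is finite},\\ 1+n\log(T+1)&\text{if }\mathcal C\text{ is convex, of affine dimension at most }n.\end{cases}
$$

The second case includes the linear class $\{x^\top w:0\le x^\top w\le C\}$ for any $n$ features. The functions in $\mathcal C$ are allowed to vanish.

Let $q_0$ be the uniform distribution on $\mathcal C$, taken within its affine hull in the convex case. At time $t$, the algorithm predicts $c_t=\int c\,q_t(dc)$ and updates $q_{t+1}(dc)=F_t(c)\,q_t(dc)$, where

$$
F_t(c)=1+\frac1{4C}\left[(1-\gamma)\Big(\frac{c(S_t^0)}{c_t(S_t^0)}-1\Big)+\gamma c_t(S_t)\Big(\frac{c(S_t')}{c_t(S_t')}-1\Big)-\big(c(S_t)-c_t(S_t)\big)\right]. \tag{4}
$$

A quotient with zero denominator is defined to be one. The outputs are

$$
\bar c=\frac1T\sum_{t<T}c_t,\qquad \hat J=\frac1T\sum_{t<T}c_t(S_t)R_t .
$$

This is a multiplicative form of Relative COP-TD. Indeed, if $c=x^\top u$ and $c_t=x^\top w_t>0$, the bracket in (4) equals $\langle u-w_t,g_t\rangle$, where

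$$
g_t=(1-\gamma)\frac{x(S_t^0)}{c_t(S_t^0)}+\gamma c_t(S_t)\frac{x(S_t')}{c_t(S_t')}-x(S_t).
$$

In the setting of Section 2, $g_t$ has conditional mean $h(w_t)$ whenever the floor is inactive.

The analysis compares two facts. No candidate can gain much weight in total. The true ratio, however, gains log-weight in expectation whenever the prediction is wrong.

**Lemma 6.1.** Each $q_t$ is a probability measure, and $F_t\ge1/2$. There are deterministic $\theta_t>0$ with $c_t\ge\theta_tc$ for all $c\in\mathcal C$. On every sample path, $\sum_{t<T}\log F_t(c)\le\Lambda$ for all $c\in\mathcal C$.

**Lemma 6.2.** Let $\mathbb E_t$ denote expectation given the first $t$ tuples.

1. If $d=c_*\mu$ with $c_*\in\mathcal C$, then
$$\mathbb E_t\log F_t(c_*)\ge\frac{1-\gamma}{8C}\,\mathrm{KL}(c_*\|c_t).$$
2. If all functions in $\mathcal C$ are at least $c_{\min}>0$, then for every $c\in\mathcal C$,
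$$\mathbb E_t\log F_t(c)\ge\frac{1-\gamma}{8C}\,\mathrm{KL}(c\|c_t)-\frac{\|c\mu-d\|_1}{2C}\log\frac C{c_{\min}}.$$

The proofs are in Appendices E.1 and E.2.

**Theorem 6.3.** Let $B=\dfrac{8C\Lambda}{(1-\gamma)T}$.

1. If $d=c_*\mu$ with $c_*\in\mathcal C$, then $\mathbb E\,\mathrm{KL}(c_*\|\bar c)\le B$. If also $B\le1$, then
$$\mathbb E\,\mu(|\bar c-c_*|)\le3\sqrt B,\qquad \mathbb E|\hat J-J|\le3\sqrt B+2\sqrt{C/T}.$$
2. Without realizability, if all functions in $\mathcal C$ are at least $c_{\min}>0$, then for every $c\in\mathcal C$,
$$\mathbb E\,\mathrm{KL}(c\|\bar c)\le B+\frac{4\|c\mu-d\|_1}{1-\gamma}\log\frac C{c_{\min}}.$$

*Proof.* Sum Lemma 6.2 over $t$ and take expectations. Lemma 6.1 and the convexity of $\mathrm{KL}$ give both divergence bounds. In the realizable case, Lemma A.2 and Jensen's inequality give $\mathbb E\,\mu(|\bar c-c_*|)\le2\sqrt B+B\le3\sqrt B$. In particular, $\mathbb E\,\mu(\bar c)\le4$.

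The difference $\hat J-\mu(\bar cr)$ is an average of martingale differences. Their second moments are at most $\mathbb E\,\mu(c_t^2)\le C\,\mathbb E\,\mu(c_t)$, so the second moment of the average is at most $4C/T$. Finally, $|\mu(\bar cr)-J|\le\mu(|\bar c-c_*|)$. ∎

The next theorem shows that the joint dependence of the $L^1$ bound on $C$, $\log|\mathcal C|$, $1-\gamma$, and $T$ is optimal.

**Theorem 6.4.** Let $\gamma\in[4/5,1)$ and $C\ge2$, and let $k,T\ge1$ be integers. There are a finite state space, distributions $\mu$ and $p_0$, and $2^k$ kernels with the following properties. Their ratios form a class of $2^k$ functions with values in $[0,C]$, whose convex hull has dimension $k$. For every estimator $\hat c$, even one that knows $\mu$ and $p_0$, one of the kernels gives

$$
\mathbb E\,\mu(|\hat c-c_*|)\ge\frac1{30}\min\left\{1,\sqrt{\frac{Ck}{(1-\gamma)T}}\right\}.
$$

The proof is in Appendix E.3. For small $\varepsilon$, the minimax sample complexity of learning a ratio from a finite class is therefore

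$$
\Theta\!\left(\frac{C\log|\mathcal C|}{(1-\gamma)\,\varepsilon^2}\right).
$$

For convex classes of dimension $n$, the two error bounds differ by a factor of order $\sqrt{\log T}$.

## 7 Related Work

Hallak and Mannor (2017) introduce COP-TD and study a linear version with a projection onto a simplex. Gelada and Bellemare (2019) introduce the discounted version and bound its contraction factor using a concentration coefficient. DualDICE (Nachum et al., 2019), GenDICE (R. Zhang et al., 2020), and GradientDICE (S. Zhang et al., 2020) solve saddle-point problems with a second set of weights. When the ratio and the test functions share the same linear features, the balance equations are those of Example 3.1. They can therefore fail to identify a realizable ratio.

Among batch methods, minimax weight learning needs a second function class that contains the value function or satisfies a completeness condition (Liu et al., 2018; Uehara et al., 2020, 2021). Huang et al. (2023) estimate occupancies in low-rank models, where completeness follows from the structure of the kernel. Theorem 6.3 needs neither a second class nor any structure in the kernel.

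The closest result we know of is that of van der Laan and Kallus (2026). They use the contraction of the discounted flow operator in relative entropy to analyze a batch method that repeatedly projects onto a class of log-ratios. The qualitative conclusion that ratio realizability can replace completeness is theirs. Such projections are nonexpansive toward the true ratio when the log-ratios form a convex set, which is not generally true of a linear model or a finite class. Our arguments use no projection. To our knowledge, convergence of an incremental linear method under realizability alone, the characterization of stable weightings, and the matching bounds of Section 6 are new.

Several ingredients come from other settings. Sugiyama et al. (2008) fit linear ratio models with a logarithmic loss when samples from both distributions are available. Thakoor et al. (2022) use relative entropy to analyze a tabular cross-entropy TD method for discounted future-state distributions. At $\gamma=1$, Lemma 3.2 rests on the inequality $d(Pf/f)\ge1$ for invariant $d$ and positive $f$, familiar from Donsker and Varadhan (1975). Update (4) is of Prod type (Cesa-Bianchi et al., 2007). Its tolerance of unbounded likelihood ratios is the property exploited by Soft-Bayes (Orseau et al., 2017). The volume argument in Lemma 6.1 comes from universal portfolios (Cover, 1991; Blum and Kalai, 1999), and the lower bound uses Assouad's method (see Tsybakov, 2009).

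## 8 Conclusion

Realizability of the density ratio is enough for TD learning to recover it, provided the TD error is measured relative to the prediction. This gives an algorithm with linear cost per step that converges along one trajectory, and a multiplicative algorithm with minimax optimal sample complexity. No other smooth weighting by the prediction is stable on all realizable problems.

Two questions remain open. The optimal rate is proved for independent data, and for a linear class the algorithm that attains it up to a logarithm must compute the mean of a log-concave distribution. We do not know whether a method with linear cost per step can attain that rate on a single trajectory. We also do not know whether the weights of Relative COP-TD converge when realizability fails.

## Appendix A. Mathematical Background

**Theorem A.1 (Robbins and Siegmund, 1971).** Let $V_t$ and $Z_t$ be nonnegative adapted processes, and let $\beta_t\ge0$ be summable constants. If $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+\beta_t)V_t-Z_t$, then almost surely $V_t$ has a finite limit and $\sum_tZ_t<\infty$.

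**Lemma A.2.** If $c,c'\ge0$ and $\mu(c)=1$, then $\mu(|c-c'|)\le2\sqrt{\mathrm{KL}(c\|c')}+\mathrm{KL}(c\|c')$.

*Proof.* The bound $\log(a/b)\ge2(1-\sqrt{b/a})$ gives $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. Also $|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$. Integrate and apply the Cauchy–Schwarz inequality. ∎

**Lemma A.3.** Let $a\in[0,1/2]$ and $b\ge0$, with $b>0$ if $a>0$. Read $a\log(b/a)$ as zero when $a=0$. Then

$$
\log(1-a+b)\ge a\log(b/a).
$$

If $b\le1/2$, then $\frac12\mathrm{kl}(a,b)$ may be added to the right-hand side.

*Proof.* For $a=0$, use $\log(1+b)\ge0$ in general and $\log(1+b)\ge b/2$ for $b\le1/2$. For $a>0$, differentiating in $b$ shows that

$$
\log(1-a+b)-a\log\frac ba=\int_a^b\frac{1-a}{1-a+z}\Big(1-\frac az\Big)\mathrm dz,\qquad \mathrm{kl}(a,b)=\int_a^b\Big(1-\frac az\Big)\mathrm dz .
$$

Between $a$ and $b$, the factor $1-a/z$ has the sign of $b-a$. The other factor is positive, and it is at least $1/2$ when $z\le1/2$. ∎

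## Appendix B. Proofs in Section 3

*Proof of Lemma 3.2.* Let $x^\top u=\kappa c_*$ a.e. For a stationary behavior transition, abbreviate

$$
z=x(S')^\top w,\qquad c'=c_w(S'),\qquad b=\kappa c_*(S'),\qquad \tau=1-\gamma+\gamma\rho(S,A)c_w(S).
$$

Almost surely $b\ge2\ell$, $\tau\ge0$, and $\langle w-u,H(w,Y)\rangle=(\tau-z)(z-b)/c'$. We first claim that

$$
\frac{(\tau-z)(z-b)}{c'}\le(\tau-c')\Big(1-\frac b{c'}\Big)-(\ell-z)_+^2. \tag{5}
$$

If $z\ge\ell$, this is an equality. If $z<\ell$, then $c'=\ell$ and

$$
(\tau-z)(z-b)-(\tau-\ell)(\ell-b)=(z-\ell)(\tau+b-z-\ell)\le-(\ell-z)^2.
$$

Dividing by $\ell\le1$ proves (5).

Let $v=c_w/c_*$, and let $\mathbb E_d$ denote expectation under $S\sim d$, $S'\sim P(S,\cdot)$. By (2) and $c_w\mu=vd$,

$$
\begin{aligned}
\mathbb E[\tau-c']&=-(1-\gamma)\,d(v-1),\\
\mathbb E\Big[(\tau-c')\frac{c_*(S')}{c'}\Big]&=(1-\gamma)\,\mu\Big(\frac1v-1\Big)+\gamma\,\mathbb E_d\Big[\frac{v(S)}{v(S')}-1\Big].
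\end{aligned}
$$

Either $\kappa=1$ or $\gamma=1$, so $1-\gamma=\kappa(1-\gamma)$. Hence

$$
\mathbb E\Big[(\tau-c')\Big(1-\frac b{c'}\Big)\Big]=-\kappa\left\{(1-\gamma)d(v-1)+(1-\gamma)\mu\Big(\frac1v-1\Big)+\gamma\mathbb E_d\Big[\frac{v(S)}{v(S')}-1\Big]\right\}.
$$

Integrating the a.e. bounded function $\log v$ against (1) gives

$$
0=(1-\gamma)\,d(\log v)+(1-\gamma)\,\mu\Big(\log\frac1v\Big)+\gamma\,\mathbb E_d\Big[\log\frac{v(S)}{v(S')}\Big].
$$

Subtracting this identity shows that the expression in braces equals $\mathcal E(w)$. Now take expectations in (5), and use $\kappa\ge1$ and $\mathcal E(w)\ge0$. ∎

## Appendix C. Proofs in Section 4

*Proof of Lemma 4.1.* The points $w_t$ are eventually bounded. We can therefore choose times $t_i\to\infty$ along which $D(w_{t_i})\to0$ and $w_{t_i}$ converges to some $\bar w$. By continuity $D(\bar w)=0$, so $\bar w\in\mathcal W_*$ by Theorem 3.3.

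Write $\bar w=\sum_j\lambda_ju_j$ with real coefficients that sum to one. Then

$$
\|w_t-\bar w\|^2=\sum_j\lambda_j\|w_t-u_j\|^2-\sum_j\lambda_j\|\bar w-u_j\|^2 .
$$

The right-hand side converges, and its limit along $t_i$ is zero. ∎

## Appendix D. Proofs in Section 5

### D.1 Proof of Lemma 5.1

Note that $M\ge1$. Put $N(w)=1+\|w-u\|$ and

$$
G(w,y)=\langle w-u,H(w,y)\rangle=\delta(w,y)\,\phi(w,s'),\qquad \phi(w,s')=\frac{x(s')^\top(w-u)}{c_w(s')}.
$$

Both $c_w$ and $|x^\top w|$ are at most $MN(w)$. Thus, uniformly in $y$,

$$
|\delta|\le3M^2N(w),\qquad|\phi|\le MN(w),\qquad\|H\|\le3M^3N(w),\qquad|G|\le3M^3N(w)^2.
$$

The function $\delta$ is $2M$-Lipschitz in $w$. For $|b|\le M$, the continuous map $z\mapsto(z-b)/\max\{z,\ell\}$ has derivative $1/\ell$ below $\ell$ and $b/z^2$ above it. Hence $\phi$ is $M^3$-Lipschitz in $w$.

Write $N_t=N(w_t)$, and suppose $\alpha_t\le1/(24M^4)$. Then $\|w_{t+1}-w_t\|\le3M^3\alpha_tN_t\le N_t$, so $N_{t+1}\le2N_t$. Consequently,

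$$
\sup_y|G(w_{t+1},y)-G(w_t,y)|\le(3M^5N_t+2M^2N_{t+1})\|w_{t+1}-w_t\|\le21M^8\alpha_tN_t^2. \tag{6}
$$

Let $g_w(s)=\mathbb E[G(w,Y_t)\mid S_t=s]$ for fixed $w$, and let $\nu_w=\Gamma g_w$. Define

$$
V_t=U_t+2\alpha_t\nu_{w_t}(S_t).
$$

Since $\|\nu_w\|_\infty\le3M^4N(w)^2$ and $N_t^2\le2U_t$, we have $|V_t-U_t|\le12M^4\alpha_tU_t$ for every $t$. Expanding the square and using (6), we obtain

$$
\begin{aligned}
U_{t+1}&\le U_t+2\alpha_tG(w_t,Y_t)+9M^6\alpha_t^2N_t^2,\\
2\alpha_{t+1}\nu_{w_{t+1}}(S_{t+1})&\le2\alpha_t\nu_{w_t}(S_{t+1})+42M^9\alpha_t^2N_t^2+6M^4(\alpha_t-\alpha_{t+1})N_t^2.
\end{aligned}
$$

The weight $w_t$ is $\mathcal F_t$-measurable. The Poisson equation and Lemma 3.2 therefore give

$$
\begin{aligned}
\mathbb E[G(w_t,Y_t)+\nu_{w_t}(S_{t+1})\mid\mathcal F_t]&=(g_{w_t}+P_b\nu_{w_t})(S_t)\\
&=\nu_{w_t}(S_t)+\langle w_t-u,h(w_t)\rangle\le\nu_{w_t}(S_t)-D(w_t).
\end{aligned}
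$$

Combining these bounds,

$$
\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-2\alpha_tD(w_t)+\big(51M^9\alpha_t^2+6M^4(\alpha_t-\alpha_{t+1})\big)N_t^2.
$$

The claim follows from $N_t^2\le2U_t\le4V_t$. ∎

### D.2 Proof of Corollary 5.3

For a bounded function $F$ of the transition, let $g(s)=\mathbb E[F(Y_t)\mid S_t=s]$ and $\nu=\Gamma g$. The variables

$$
F(Y_t)-\mu(g)+\nu(S_{t+1})-\nu(S_t)
$$

are bounded martingale differences. Hence $\frac1T\sum_{t<T}F(Y_t)\to\mathbb E[F(Y)]$ almost surely.

Apply this to $F=c_w(s)\rho(s,a)f(y)$ and to $F=c_w(s)$ for all rational $w$. Since $\sup_s|c_w(s)-c_{w'}(s)|\le\|w-w'\|$, both limits then hold simultaneously for all $w$, including $w_\infty$. The same inequality lets us replace $w_t$ by $w_\infty$ in the two averages. Finally, $c_{w_\infty}=\kappa c_*$ a.e. for some $\kappa>0$, and $\kappa$ cancels in the quotient. ∎

### D.3 Proof of Corollary 5.4

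Write $\alpha$ for the constant learning rate and $\beta=204M^9\alpha^2$. Then $(1+\beta)^T\le e^{204/576}\le1.43$, and $V_0\le\frac32(1+\|w_*\|^2)\le3M^2$. Divide the inequality of Lemma 5.1 by $(1+\beta)^{t+1}$, take expectations, and sum. Since $V_T\ge0$,

$$
\frac1T\sum_{t<T}\mathbb E\,D(w_t)\le\frac{1.43\cdot3M^2}{2\alpha T}\le\frac{52M^7}{\sqrt T}.
$$

Apply (3) and the convexity of $\mathrm{KL}$. ∎

## Appendix E. Proofs in Section 6

Put $\lambda=1/(2C)\le1/2$. Omitting the time index on the samples, define

$$
\begin{aligned}
K_1&=1-\lambda c(S)+\lambda c_t(S)\frac{c(S')}{c_t(S')},\\
K_2&=1-\lambda c(S)+\lambda c_t(S),\\
K_3&=1-\lambda+\lambda\frac{c(S^0)}{c_t(S^0)}.
\end{aligned}
$$

Rearranging (4) expresses $F_t(c)$ as the convex combination

$$
F_t(c)=\frac\gamma2K_1+\frac{1-\gamma}2K_2+\frac{1-\gamma}2K_3+\frac\gamma2\cdot1. \tag{7}
$$

### E.1 Proof of Lemma 6.1

Suppose $q_t$ is a probability measure. Each $K_i$ is affine in $c$, is at least $1/2$ on $\mathcal C$, and integrates to one under $q_t$. By (7), the same is true of $F_t$. Induction gives $q_t\ge2^{-t}q_0$ and

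$$
\int\prod_{t<T}F_t(c')\,q_0(dc')=1. \tag{8}
$$

Fix $c\in\mathcal C$. If $\mathcal C$ is finite, then $c_t\ge2^{-t}c/|\mathcal C|$, and (8) gives $\prod_{t<T}F_t(c)\le|\mathcal C|$.

If $\mathcal C$ is convex and $\eta\in(0,1)$, the set $(1-\eta)c+\eta\,\mathcal C\subseteq\mathcal C$ has $q_0$-measure at least $\eta^n$. Every $c'$ in this set satisfies $c'\ge(1-\eta)c$ and $F_t(c')\ge(1-\eta)F_t(c)$. Taking $\eta=1/2$ gives $c_t\ge2^{-t-n-1}c$. Taking $\eta=1/(T+1)$ in (8) gives

$$
1\ge(T+1)^{-n}e^{-1}\prod_{t<T}F_t(c).\qquad∎
$$

### E.2 Proof of Lemma 6.2

We treat both parts together, with $c=c_*$ in the first. Define $f=\log(c_t/c)$ on $\{c>0\}$, and $f=0$ elsewhere.

We first check integrability. In the second part, $|f|\le\log(C/c_{\min})$. In the first part, $f$ is bounded below by Lemma 6.1, and $d(f_+)\le\mu(c_t)\le C$. By (1), $f$ is thus integrable under $d$, $p_0$, and $\gamma\,dP$, and all three measures vanish on $\{c=0\}$. So almost surely $c(S^0)>0$. If $\gamma>0$, then almost surely $c(S)>0$ implies $c(S')>0$. If $\gamma=0$, the term $K_1$ has weight zero and can be omitted.

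Lemma A.3 now gives, almost surely,

$$
\begin{aligned}
\log K_1&\ge\lambda c(S)\big(f(S)-f(S')\big),\\
\log K_2&\ge\lambda c(S)f(S)+\tfrac\lambda2\,\mathrm{kl}\big(c(S),c_t(S)\big),\\
\log K_3&\ge-\lambda f(S^0).
\end{aligned}
$$

Apply the concavity of the logarithm to (7) and take expectations. With $m=c\mu$,

$$
\mathbb E_t\log F_t(c)\ge\frac\lambda2\Big[m(f)-\gamma\,mP(f)-(1-\gamma)p_0(f)\Big]+\frac{\lambda(1-\gamma)}4\,\mathrm{KL}(c\|c_t).
$$

In the first part $m=d$, so the bracket vanishes by (1). In the second part the bracket equals $(m-d)(f-\gamma Pf)$, which is at least $-2\|m-d\|_1\log(C/c_{\min})$. Substituting $\lambda=1/(2C)$ proves both claims. ∎

### E.3 Proof of Theorem 6.4

Set

$$
\epsilon=\frac1{15}\min\left\{1,\sqrt{\frac{Ck}{(1-\gamma)T}}\right\},\qquad\eta=\frac{1-\gamma}\gamma\le\frac14 .
$$

The states are $a_1,b_1,\dots,a_k,b_k$ and $o$. All rewards are zero. Let $p_0$ be uniform on $\{a_1,\dots,a_k\}$, and let

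$$
\mu(a_j)=\mu(b_j)=\frac1{Ck},\qquad\mu(o)=1-\frac2C.
$$

The kernels are indexed by $\sigma\in\{\pm1\}^k$. The states $b_j$ and $o$ are absorbing. From $a_j$, the chain moves to $b_j$ with probability

$$
p(\sigma_j)=\eta\,\frac{1-\sigma_j\epsilon}{1+\sigma_j\epsilon}\in\Big[\frac\eta2,\frac12\Big],
$$

and otherwise stays at $a_j$. Solving (1) gives

$$
d(a_j)=\frac{1+\sigma_j\epsilon}{2k},\qquad d(b_j)=\frac{1-\sigma_j\epsilon}{2k},\qquad d(o)=0.
$$

The ratios therefore take values in $[0,C]$ and form the vertices of a $k$-dimensional cube.

Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. The two data distributions differ only in the transition out of $a_j$, and

$$
|p(1)-p(-1)|=\frac{4\eta\epsilon}{1-\epsilon^2}\le\frac92\eta\epsilon.
$$

The relative entropy between Bernoulli laws with parameters $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Since $\eta\le\frac54(1-\gamma)$, the relative entropy between the laws of the whole sample is at most

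$$
\frac T{Ck}\cdot81\eta\epsilon^2\le\frac{81\cdot5}{4\cdot225}<\frac12 .
$$

By Pinsker's inequality, the overlap $\sum\min\{\mathbb P_\sigma,\mathbb P_{\sigma'}\}$ of these two laws is at least $1/2$.

Let $L_j^\sigma$ be the contribution of $\{a_j,b_j\}$ to $\mu(|\hat c-c_*|)$ when the kernel is indexed by $\sigma$. The triangle inequality gives $L_j^\sigma+L_j^{\sigma'}\ge2\epsilon/k$ for every output $\hat c$. Hence

$$
\mathbb E_\sigma L_j^\sigma+\mathbb E_{\sigma'}L_j^{\sigma'}\ge\frac\epsilon k .
$$

Averaging over $\sigma$ and summing over $j$ shows that the average risk is at least $\epsilon/2$. Some $\sigma$ has at least this risk. ∎
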